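# Bounding Contribution within a Factor 1.159 of the Best Threshold for High-Dimensional Federated Frequency Estimation under User-level Distributed Differential Privacy

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how well a bound on user contributions can be chosen when frequencies are estimated under user-level distributed differential privacy and secure aggregation. The usual choice, a quantile of the users' norms, minimizes an upper bound on the error. On a domain of $d$ items, its actual mean squared error (MSE) can be $\Omega(\sqrt d)$ times that of the best threshold.

We give a two-round protocol that competes with the actual error. For any $n$ nonnegative user vectors of norm at most $B$, its MSE is at most $\gamma+o(1)$ times that of central Gaussian clipping at the best threshold $C\ge1$ in hindsight. Here $\gamma=1.1588\ldots$ is a root of $\gamma^3+5\gamma^2-8\gamma+1$. The concentrated-privacy budget $\rho$ is fixed, and the $o(1)$ term vanishes when $d$ grows faster than $\log(nB)(\log\log B)^4$.

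For $\rho\le1$, we show that $\gamma$ is optimal among mechanisms that spend a fixed part of the budget on selecting a threshold and the rest on Gaussian-level noise, even if the server is trusted.

## 1 INTRODUCTION

In federated frequency estimation (FFE), each user holds a vector of item counts and a server wants their average. Secure aggregation [3] shows the server only a sum of reports, and distributed differential privacy (DP) makes that sum safe to reveal. To protect all of a user's items, each vector is first clipped to norm $C$. A small $C$ discards data, while a large $C$ requires more noise.

The main theorem of [1] bounds this trade-off for a clipped Poisson binomial mechanism with parameters $m,\theta$:

$$
\mathbb E\|\bar{\mathbf x}-\hat{\mathbf x}\|\le\sqrt d\left(\frac1n\sum_i(\|\mathbf y_i\|-C)_++C\sqrt{\frac{D}{4mn\theta^2}}\right).\tag{1}
$$

Here $\mathbf y_i\in\mathbb R^D$, with $D=\Theta(d)$, is the Kashin representation of user $i$'s vector. The right side is minimized at a quantile of the norms, which the protocol of [1] estimates in a first round. However, the bias of clipping also depends on whether heavy users hold the same items or different ones. Norms do not reveal this.

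**Contributions.** We replace (1) by a guarantee against the true error of the best threshold, with the cost of choosing the threshold included.

- For nonnegative data in sufficiently high dimension, our two-round protocol has MSE within a factor $\gamma+o(1)\approx1.159$ of that of the best threshold $C\ge1$ (Theorem 1). It also satisfies a bound of the form (1), optimized over $C\ge1$, with bias term smaller by about $\sqrt d$ and noise term smaller by $\Theta(d)$ at the same privacy level.
- In place of quantile estimation, we estimate the part of the error curve that is visible under DP. A stopping rule then protects against the invisible part (Sections 3 and 4).
- For $\rho\le1$, no select-then-clip mechanism has an asymptotic ratio below $\gamma$ (Theorem 2).

Section 2 gives the setup, and all proofs are in the Appendix.

**Notations.** Vectors are boldface, $\|\cdot\|$ is the $l_2$-norm, and $(t)_+=\max(t,0)$. Inequalities between vectors hold coordinatewise.

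### 1.1 Related work

**Bounding contribution.** Amin et al. [2] derived a quantile rule for scalar sums. Huang, Liang and Yi [10] derived one for vectors in the central model. Their bound already lacks the extra dimension factors of (1), but it too depends only on norms. Liu et al. [14] compete with the best threshold in hindsight under a different loss, the $l_1$-error. In the central model they obtain a factor 2, plus an additive term proportional to a prior bound on the threshold.

The closest work is by Joseph and Kulesza [11]. They start from the exact MSE and select a threshold centrally using *residual coherence*, the norm of the summed directions of the clipped users. Their analysis makes a distributional assumption, and they note that it does not prove the selected threshold near-optimal. We prove such a guarantee, for a different rule, on arbitrary nonnegative data in high dimension. The noiseless version of their rule can lose a factor approaching 2 (Proposition 1).

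**Distributed DP.** The distributed discrete Gaussian [12] and Poisson binomial [7] mechanisms compute private sums when a norm bound is given. Dong et al. [8] adapt to the largest norm in one round of shuffling, up to logarithmic factors.

**Other estimators.** Recentering [10] or rescaling coordinates [17] can outperform plain clipping on suitable data. Our benchmark and our lower bound concern plain clipping, as in [11, 14].

## 2 PROBLEM SETUP AND PRELIMINARIES

**Problem setup.** User $i\in[n]$ holds $\mathbf x_i\in\mathbb R^d_{\ge0}$ with $r_i=\|\mathbf x_i\|\le B$, where $B\ge1$ is public. Let $\mathbf u_i=\mathbf x_i/r_i$, or $\mathbf 0$ if $r_i=0$. The target is $\bar{\mathbf x}=\frac1n\sum_i\mathbf x_i$. Two datasets are adjacent if they differ in one user's vector.

**Definition 1 (zCDP [5]).** A mechanism $\mathcal M$ is $\rho$-zCDP if $D_\lambda(\mathcal M(\mathbf D)\|\mathcal M(\mathbf D'))\le\rho\lambda$ for all adjacent $\mathbf D,\mathbf D'$ and all $\lambda>1$, where $D_\lambda$ is the Rényi divergence.

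This is Rényi DP with $\epsilon(\lambda)=\rho\lambda$. Budgets add under adaptive composition [5].

**SecSum.** In each round the server learns only the modular sum of the users' integer reports. As in [1], we treat this primitive as ideal and assume that users follow the protocol. Privacy is required of the server's entire view.

**The benchmark.** Clipping replaces $\mathbf x_i$ by $\min(r_i,C)\mathbf u_i$, and so removes

$$
\mathbf b(C)=\sum_i(r_i-C)_+\mathbf u_i
$$

from the sum. Each coordinate of $\mathbf b$ is nonnegative, nonincreasing and convex in $C$.

For $d\ge2$, a sum of nonnegative vectors of norm at most $C$ has sensitivity $\sqrt2C$. The $\rho$-zCDP Gaussian mechanism therefore adds variance $C^2/\rho$ per coordinate. Its MSE for $\bar{\mathbf x}$ is exactly $R(C)/n^2$, where

$$
R(C)=\|\mathbf b(C)\|^2+s^2C^2,\qquad s=\sqrt{d/\rho}.
$$

We compare with $\mathrm{OPT}=\min_{C\ge1}R(C)$. This benchmark has a trusted server and pays nothing for its threshold. The lower limit 1 is the norm of a single item, and rescaling the data gives any other positive limit.

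## 3 OUR METHOD

The protocol spends a fraction $\eta\in(0,1/4]$ of the budget on choosing $C$, and the rest on the clipped sum. We first describe the summation tool used in both phases, and then the choice of $C$.

### 3.1 Private summation

We use the Poisson binomial mechanism (PBM) of Chen, Özgür and Kairouz [7].

> **Algorithm 1: PBM**
>
> **Inputs:** Vectors $\mathbf z_i\ge\mathbf0$ with $\|\mathbf z_i\|\le1$. Parameters $m,\theta$.
>
> 1. User $i$ draws $Z_i[k]\sim\mathrm{Binom}(m,\frac12+\theta z_i[k])$ independently for every coordinate $k$.
> 2. The reports are added by SecSum modulo $nm+1$.
>
> **Return:** $\mathbf W=\frac1{m\theta}\left(\sum_i\mathbf Z_i-\frac{mn}2\mathbf 1\right)$.

**Lemma 1 (Utility and privacy of PBM).** Let $0<\theta\le\eta/(40\sqrt n)$ and $\sigma^2=n/(4m\theta^2)$. The coordinates of $\mathbf W-\sum_i\mathbf z_i$ are independent, centered and $\sigma$-sub-Gaussian, with variances in $[(1-4\theta^2)\sigma^2,\sigma^2]$. The output is $(e^\eta/\sigma^2)$-zCDP.

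We claim no novelty for this tool. The convergence of PBM to the Gaussian trade-off was observed in [7], and App. A.1 follows their likelihood-ratio approach to obtain the constants we need.

### 3.2 Bounding contribution against the true error

Let $\gamma=1.15883\ldots$ be the unique root above 1 of $\gamma^3+5\gamma^2-8\gamma+1$. Define

$$
M(C)=\min\left\{\gamma R(C),\ \big(\|\mathbf b(C)\|+sC\big)^2\right\},
$$

so that $R\le M$. Also set

$$
K=1+\Big\lceil\frac{\ln B}\eta\Big\rceil,\qquad L=1+\lceil\log_2K\rceil,\qquad \Lambda=\ln\frac{2K^2B^2(2+\rho n^2)}\eta .
$$

**Theorem 1 (End-to-end error).** There is an absolute constant $c_0$ such that the following holds. Let $\rho>0$, $\eta\in(0,1/4]$ and $d\ge c_0L^4\Lambda/\eta^8$. Algorithm 3 uses two SecSum rounds and is user-level $\rho$-zCDP. On every dataset of nonnegative vectors of norm at most $B$,

$$
n^2\,\mathbb E\|\bar{\mathbf x}-\hat{\mathbf x}\|^2\le e^{14\eta}\min_{C\ge1}M(C).
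$$

In particular,

$$
\mathbb E\|\bar{\mathbf x}-\hat{\mathbf x}\|^2\le e^{14\eta}\,\gamma\,\frac{\mathrm{OPT}}{n^2},\tag{2}
$$

$$
\mathbb E\|\bar{\mathbf x}-\hat{\mathbf x}\|\le e^{7\eta}\min_{C\ge1}\left(\frac1n\sum_i(r_i-C)_++\frac Cn\sqrt{\frac d\rho}\right).\tag{3}
$$

The proof is in App. A.6. For fixed $\rho$, we can let $\eta\to0$ whenever $d/[\log(2nB)(\log\log 16B)^4]\to\infty$. A smaller domain can be padded with empty items, in which case $s$ uses the padded dimension.

The difficulty is that a single very heavy user can change $R$ by a large factor, so $R$ cannot be estimated accurately under DP. We therefore work below a *horizon* $H$. For $C\le H$, define $R_H(C)$ and $M_H(C)$ like $R(C)$ and $M(C)$, with $\mathbf b(C)-\mathbf b(H)$ in place of $\mathbf b(C)$. Thus $R_\infty=R$ and $M_\infty=M$.

Two lemmas transfer comparisons made below the horizon to the true error. The first handles competing thresholds smaller than ours.

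**Lemma 2 (Raising the horizon).** If $0\le A\le C\le H\le H'\le\infty$ and $t\ge1$, then

$$
R_{H'}(C)-tM_{H'}(A)\le R_H(C)-tM_H(A).
$$

The second handles larger thresholds, and it determines $\gamma$.

**Lemma 3 (Stopping).** Suppose that $0\le A<C\le H$ and $R_H(C)\ge M_H(A)$. Then $R(C)\le M(C')$ for every $C'\in[C,H]$.

Our rule increases $C$ past the minimizer of $R_H$ and stops when $R_H(C)$ first reaches an earlier value of $M_H$. Lemma 2 shows that we have not gone too far, and Lemma 3 shows that we have gone far enough. Selection by pairwise comparisons is in the spirit of Lepski's method [13].

**Remark on the comparison with (1).** The accounting of [1] gives $\rho=\Theta(md\theta^2/n)$, so the noise term in (1) is $\Theta(Cd^{3/2}/(n\sqrt\rho))$. Moreover, $\|\mathbf y_i\|\ge r_i$. Hence (3) saves factors of about $\sqrt d$ in the bias and $\Theta(d)$ in the noise. Up to $e^{7\eta}$, (3) is the bound of [10], specialized to nonnegative data, at its non-private optimal quantile. Inequality (2) is the part that goes beyond both works.

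## 4 FEDERATED RISK ESTIMATION

### 4.1 Baselines

We first examine two existing rules, giving them their statistics exactly and for free. In our normalization, the residual coherence rule [11] takes the smallest $C\ge1$ with $\|\sum_{r_i>C}\mathbf u_i\|\le s$.

**Proposition 1.** Fix $\rho$ and let $d\to\infty$. There are integer datasets with $n,B=O(\sqrt d)$ on which every quantile $C$ of the norms has $R(C)=\Omega(\sqrt d)\,\mathrm{OPT}$. There are others on which the residual coherence rule has $R(C)\ge(2-o(1))\,\mathrm{OPT}$.

### 4.2 Hierarchical histograms of directions

Hierarchical histograms [6, 9] are a standard tool for federated quantiles [1, 15]. We use one whose bins hold directions instead of counts.

Let $q=e^\eta$, $C_0=0$ and $C_k=q^{k-1}$ for $k\in[K]$, so that $B\le C_K<qB$. User $i$ forms the probability vector $\pi_i$ on $\{0,\ldots,K\}$ that is supported on the grid points enclosing $r_i$ and satisfies $\sum_k\pi_i(k)C_k=r_i$. Then

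$$
\mathbf b(C_j)-\mathbf b(C_k)=\sum_{l=j+1}^k(C_l-C_{l-1})\mathbf V_l,\qquad \mathbf V_l=\sum_i\pi_i(\{l,\ldots,K\})\,\mathbf u_i.\tag{4}
$$

Indeed, $\min(r_i,C_l)-\min(r_i,C_{l-1})=(C_l-C_{l-1})\,\pi_i(\{l,\ldots,K\})$.

Build a binary tree with $L$ levels over $[K]$, padded with empty leaves. Every suffix of the leaves is a disjoint union of at most $L$ nodes.

> **Algorithm 2: Estimating $\Delta_{jk}=\|\mathbf b(C_j)-\mathbf b(C_k)\|$**
>
> **Inputs:** User data. Noise level $\sigma_1$.
>
> 1. User $i$ concatenates $\pi_i(I)\mathbf u_i/\sqrt L$ over all nodes $I$. These vectors are summed by PBM with noise level $\sigma_1$.
> 2. The server estimates $\mathbf V_l$ by $\sqrt L$ times the sum of the nodes covering the suffix that starts at $l$.
> 3. For $1\le j<k\le K$, it substitutes these estimates into (4) and divides by $C_k-C_j$, obtaining $\hat{\mathbf a}_{jk}$. This is a public linear combination of the nodes. Let $\omega_{jk}$ be the norm of its coefficient vector.
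>
> **Return:** $\hat\Delta_{jk}=(C_k-C_j)\sqrt{\big(\|\hat{\mathbf a}_{jk}\|^2-d\,\omega_{jk}^2\sigma_1^2\big)_+}$, and $\hat\Delta_{kk}=0$.

The vectors in Step 1 have norm at most 1, since $\sum_I\pi_i(I)^2\le1$ on each level.

**Proposition 2 (Utility of Algorithm 2).** Let $\sigma_1^2=e^\eta/(\eta\rho)$, $\theta\le\theta_0:=\eta^2/(40L\sqrt n)$ and $\kappa=\eta^{3/2}/4$. Under the assumptions of Theorem 1, with probability at least $1-2K^2e^{-\Lambda}$,

$$
|\hat\Delta_{jk}-\Delta_{jk}|\le\kappa s\,(C_k-C_j)\quad\text{for all }1\le j<k\le K.\tag{5}
$$

A small budget suffices because the squared norm of the noise has a nearly known mean of order $d$, and fluctuations of order only $\sqrt d$.

### 4.3 Federated frequency estimation protocol

To run PBM at noise level $\sigma$, we take $m=\lceil n/(4\sigma^2\theta_0^2)\rceil$ and $\theta=\sqrt{n/(4m\sigma^2)}\le\theta_0$.

> **Algorithm 3: Two-phase protocol**
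>
> **Inputs:** User data. Parameters $\rho,\eta,B$.
>
> 1. Run Algorithm 2 with $\sigma_1^2=e^\eta/(\eta\rho)$.
> 2. Let $h$ be the largest $k\ge2$ with $\hat\Delta_{k-1,k}\ge\sqrt\eta\,s(C_k-C_{k-1})$, or $h=1$ if there is none. Set $H=C_h$.
> 3. For $1\le j\le h$, compute $\hat R_j=\hat\Delta_{jh}^2+s^2C_j^2$ and $\hat M_j=\min\{\gamma\hat R_j,(\hat\Delta_{jh}+sC_j)^2\}$.
> 4. Let $\hat k$ be the smallest $k\le h$ such that $\hat R_k\ge q^2\hat M_j$ for some $1\le j<k$, or $\hat k=h$ if there is none. Broadcast $\hat C=C_{\hat k}$.
> 5. Run PBM on the vectors $\min(r_i/\hat C,1)\mathbf u_i$ with $\sigma_2^2=e^\eta/((1-\eta)\rho)$, obtaining $\mathbf W$.
>
> **Return:** $\hat{\mathbf x}=\hat C\,\mathbf W/n$.

**Communication.** Each user sends fewer than $4Kd$ integers in the first round and $d$ in the second, each of $O(\log(nL(1+\rho)/\eta))$ bits. Sending directions makes the first round $d$ times larger than a count histogram on the same tree.

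## 5 OPTIMALITY OF THE RATIO

A *select-then-clip mechanism* with budget $\rho$ fixes some $\rho_1\in[0,\rho)$ and chooses $\hat C\ge0$ by an arbitrary $\rho_1$-zCDP algorithm. It then adds conditionally centered noise of variance at least $\hat C^2/(\rho-\rho_1)$ to each coordinate of the clipped sum, and divides by $n$. The selector may see the raw data. This class contains Algorithm 3, as well as any private selector followed by the Gaussian mechanism on the remaining budget.

**Theorem 2 (Lower bound).** Fix $\rho\in(0,1]$ and $\varepsilon>0$. Let $d$ be sufficiently large, $n\ge s+2$ and $B\ge7s$. For every select-then-clip mechanism with budget $\rho$, there is a dataset of nonnegative integer vectors of norm at most $B$ on which

$$
n^2\,\mathbb E\|\bar{\mathbf x}-\hat{\mathbf x}\|^2\ge(\gamma-\varepsilon)\,\mathrm{OPT}.
$$

The proof (App. A.7) turns the equality case of Lemma 3 into two adjacent datasets that favor different thresholds. Budget spent on telling them apart costs more in noise than it saves.

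Theorems 1 and 2 both apply when $n$ and $B$ meet these lower limits and are polynomial in $d$. In that regime, for $\rho\le1$, the optimal ratio of select-then-clip mechanisms tends to exactly $\gamma$.

## 6 CONCLUSION

For nonnegative data in high dimension, two rounds of secure aggregation come within a factor $1.1588\ldots+o(1)$ of the MSE of the best clipping threshold $C\ge1$. For $\rho\le1$, no select-then-clip mechanism does better, even with a trusted server. The result is asymptotic: we have not optimized the dependence on $\eta$ or run experiments. The optimal ratio for large $\rho$, and for mechanisms outside this class, remains open.

## APPENDIX

## A PROOFS

A centered variable $X$ is $\tau$-sub-Gaussian if $\mathbb Ee^{tX}\le e^{\tau^2t^2/2}$ for all $t$. We use the following standard facts [16, Ch. 2].

- Parameters add under arbitrary sums, and their squares add under independent sums.
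- A centered variable in an interval of length $2\tau$ is $\tau$-sub-Gaussian.
- Let $\boldsymbol\zeta\in\mathbb R^d$ have independent $\tau$-sub-Gaussian coordinates, and fix $\mathbf a$. For an absolute constant $c_1$, each of the following holds with probability at least $1-2e^{-\Lambda}$:

$$
|\langle\mathbf a,\boldsymbol\zeta\rangle|\le\|\mathbf a\|\tau\sqrt{2\Lambda},\qquad
\big|\|\boldsymbol\zeta\|^2-\mathbb E\|\boldsymbol\zeta\|^2\big|\le c_1\tau^2(\sqrt{d\Lambda}+\Lambda).\tag{6}
$$

Throughout, $g=\gamma-1$.

### A.1 Proof of Lemma 1

Each coordinate of $\sum_i\mathbf Z_i$ is a sum of $mn$ independent Bernoulli variables with means in $[\frac12,\frac12+\theta]$, and it cannot overflow. This gives the utility claims.

For privacy, consider one trial of one coordinate: $S=\sum_iX_i$ with $X_i\sim\mathrm{Ber}(p_i)$. Changing $p_1=p$ to $p'$ multiplies the law of $S$ by $1+T$, where

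$$
T=\frac{p'-p}{p(1-p)}\big(\mathbb E[X_1\mid S]-p\big),\qquad |T|\le5\theta .
$$

Exchanging the values of $X_1$ and $X_i$ changes the probability of an outcome by a factor of at most $\frac{1+2\theta}{1-2\theta}\le1+5\theta$. So $\mathbb E[X_1\mid S]$ and $\mathbb E[X_i\mid S]$ agree within this factor. Averaging over $i$ shows that $Y=\mathbb E[X_1\mid S]-S/n$ satisfies $|Y|\le5\theta$. Since

$$
\mathbb E[X_1\mid S]-p=(S-\mathbb ES)/n+(Y-\mathbb EY),
$$

the variable $T$ is $\tau$-sub-Gaussian with

$$
\tau=\frac{2|p'-p|}{\sqrt n}\cdot\frac{1+10\theta\sqrt n}{1-4\theta^2}.
$$

Put $\nu=\lambda-1$ and $\chi=\lambda/(\nu(1-5\theta))\ge1$. For $|t|\le5\theta$ we have $(1+t)^{\lambda-2}\le e^{\nu t}/(1-5\theta)$. Comparing second derivatives gives

$$
(1+t)^\lambda\le1+\lambda t+\chi(e^{\nu t}-1-\nu t).
$$

Taking expectations and using Bernoulli's inequality,

$$
\mathbb E(1+T)^\lambda\le1+\chi\big(e^{\nu^2\tau^2/2}-1\big)\le e^{\chi\nu^2\tau^2/2}.
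$$

The divergence of this trial is therefore at most $\lambda\tau^2/(2(1-5\theta))$. By the bound on $\theta$, both $(1+10\theta\sqrt n)^2$ and $(1-4\theta^2)^{-2}(1-5\theta)^{-1}$ are at most $e^{\eta/2}$. So the divergence is at most $2e^\eta\lambda(p'-p)^2/n$.

The output is a function of $m$ independent trials per coordinate. By additivity and data processing, its divergence is at most $2e^\eta\lambda m\theta^2\|\mathbf z_1-\mathbf z_1'\|^2/n$. Nonnegativity gives $\|\mathbf z_1-\mathbf z_1'\|^2\le2$, so this is at most $\lambda e^\eta/\sigma^2$. ∎

### A.2 Proof of Lemma 2

Let $\mathbf e=\mathbf b(H)-\mathbf b(H')$. Let $\mathbf w_C=\mathbf b(C)-\mathbf b(H)$ and $X_C=2\langle\mathbf w_C,\mathbf e\rangle+\|\mathbf e\|^2$, and define $\mathbf w_A,X_A$ likewise. Since $\mathbf e\ge\mathbf0$ and $\mathbf0\le\mathbf w_C\le\mathbf w_A$, we have $0\le X_C\le X_A$.

Raising the horizon from $H$ to $H'$ increases $R_H(C)$ by $X_C$. It increases the two expressions defining $M_H(A)$ by

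$$
\gamma X_A\qquad\text{and}\qquad X_A+2sA\big(\|\mathbf w_A+\mathbf e\|-\|\mathbf w_A\|\big).
$$

Both are at least $X_A$, so $tM_H(A)$ increases by at least $X_C$. ∎

### A.3 Proof of Lemma 3

**A cubic inequality.** Let

$$
P(y)=(\gamma-y)^2(1+y)-\gamma(1-y)=y^3+(1-2\gamma)y^2+\gamma gy+\gamma g .
$$

Its discriminant is $-4\gamma g(\gamma^3+5\gamma^2-8\gamma+1)=0$. Hence $P(y)=(y-y_*)^2(y-y')$ with real roots. Since $P(0)>0$, we have $y'<0$, and so

$$
P(y)\ge0\quad\text{for all }y\ge0.\tag{7}
$$

The roots sum to $2\gamma-1$, so $y_*>\gamma-\frac12$. Thus $y_*$ is the larger root of $P'$:

$$
y_*=\tfrac13\Big(2\gamma-1+\sqrt{\gamma^2-\gamma+1}\Big)\approx0.802 .
$$

We also need the following identity, which follows by substitution:

$$
c^2=\gamma(1-y^2)\ \Longrightarrow\ c(1-c)-g(y^2+y)=c-(\gamma-y)(1+y).\tag{8}
$$

**Reduction to scalars.** The case $C'=C$ is trivial, so let $C<C'\le H$. Lemma 2, applied to the horizons $C'\le H$, gives $R_{C'}(C)\ge M_{C'}(A)$. Set

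$$
a=\frac A{C'},\quad c=\frac C{C'},\quad v=\frac{\|\mathbf b(C)-\mathbf b(C')\|}{s(C'-C)},\quad\beta=v(1-c),\quad\mu=\frac{\|\mathbf b(C')\|}{sC'},
$$

and let $f(t)=v^2(1-t)^2+t^2$. Then $0\le a<c<1$. Coordinatewise convexity gives $\|\mathbf b(A)-\mathbf b(C')\|\ge vs(C'-A)$. Dividing $R_{C'}(C)\ge M_{C'}(A)$ by $(sC')^2$, we find that at least one of the following holds:

$$
\text{(i)}\ \ f(c)\ge\gamma f(a),\qquad\qquad\text{(ii)}\ \ f(c)\ge\big(v(1-a)+a\big)^2 .
$$

In either case $f(c)\ge f(a)$. As $f$ is strictly convex, $c$ lies to the right of its minimizer $v^2/(1+v^2)$, and $f(c)\le f(1)=1$. By the triangle inequality,

$$
\frac{R(C)}{(sC')^2}\le(\beta+\mu)^2+c^2\le\big(\mu+\sqrt{f(c)}\big)^2\le(\mu+1)^2 .
$$

This proves $R(C)\le(\|\mathbf b(C')\|+sC')^2$.

It remains to prove $(\beta+\mu)^2+c^2\le\gamma(\mu^2+1)$. The maximum over $\mu$ of $(\beta+\mu)^2-\gamma\mu^2$ is $\gamma\beta^2/g$, attained at $\mu=\beta/g$. So it suffices to show

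$$
\gamma\beta^2/g+c^2\le\gamma.\tag{9}
$$

**Case (i).** The minimum of $f$ is $v^2/(1+v^2)$, and

$$
(1+v^2)f(c)=v^2+(c-v\beta)^2.\tag{10}
$$

Also $c-v\beta\ge0$, because $c$ is to the right of the minimizer. Hence (i) gives $c-v\beta\ge\sqrt g\,v$. Multiplying by $1-c$,

$$
c(1-c)\ge\beta^2+\sqrt g\,\beta .
$$

Let $y=\sqrt{1-c^2/\gamma}$. If (9) fails, then $\beta>\sqrt g\,y$, and so $c(1-c)>g(y^2+y)$. By (8), $c>(\gamma-y)(1+y)>0$. Squaring and dividing by $1+y$ gives $P(y)<0$, which contradicts (7).

**Case (ii).** If $v\ge1$, then $v(1-a)+a\ge\beta+c>\sqrt{f(c)}$, contradicting (ii). So $v<1$, and (ii) gives $f(c)\ge v^2$. This rearranges to $v^2\le c/(2-c)$, which is at most $c(1+c)/2$. Therefore

$$
\beta^2\le\tfrac12c(1-c)(1-c^2)\le\tfrac18(1-c^2).
$$

Since $\gamma/g<8$, (9) follows. ∎

### A.4 Proof of Proposition 1

Let $t=\lceil s\rceil$ and $n=2t$, which is at most $d$ for large $d$. Give each user $t$ copies of a different item. Every quantile of the norms equals $t$, and $R(t)=s^2t^2$. On the other hand, $R(1)\le nt^2+s^2\le(2t+1)t^2$. The ratio is $\Omega(s)=\Omega(\sqrt d)$.

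For the second claim, give each of $n=\lfloor s\rfloor+1$ users three copies of the same item. The rule selects $C=3$, with $R(3)=9s^2$. But $R(3/2)=\frac94(n^2+s^2)=(\frac92+o(1))s^2$. ∎

### A.5 Proof of Proposition 2

Fix $j<k$. By (4), $\hat{\mathbf a}_{jk}=\mathbf a+\boldsymbol\zeta$, where $\boldsymbol\zeta$ is centered and $a:=\|\mathbf a\|=\Delta_{jk}/(C_k-C_j)$.

The estimate of each $\mathbf V_l$ has at most $L$ nonzero coefficients, all equal to $\sqrt L$. Since $\hat{\mathbf a}_{jk}$ is a convex combination of these estimates, $\omega_{jk}\le L$. By Lemma 1, the coordinates of $\boldsymbol\zeta$ are independent and $\tau$-sub-Gaussian, with variances in $[(1-4\theta^2)\tau^2,\tau^2]$, where

$$
\tau^2=\omega_{jk}^2\sigma_1^2\le\frac{2L^2s^2}{\eta d}.
$$

Let $Q=\|\hat{\mathbf a}_{jk}\|^2-d\tau^2$. By (6), with probability at least $1-4e^{-\Lambda}$,

$$
|Q-a^2|\le2a\tau\sqrt{2\Lambda}+c_1\tau^2(\sqrt{d\Lambda}+\Lambda)+4\theta^2\tau^2d .
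$$

For $c_0\ge1$, the assumption on $d$ gives $\tau^2\Lambda\le\tau^2\sqrt{d\Lambda}\le2\eta^3s^2/\sqrt{c_0}$. The assumption on $\theta$ bounds the last term by $\eta^3s^2/200\le\kappa^2s^2/8$. For a large enough absolute constant $c_0$, we obtain

$$
|Q-a^2|\le a\kappa s/2+\kappa^2s^2/4 .
$$

Thus $Q\le(a+\kappa s)^2$, and $Q\ge(a-\kappa s)^2$ whenever $a\ge\kappa s$. Hence $|\sqrt{Q_+}-a|\le\kappa s$. A union bound over at most $K^2/2$ pairs finishes the proof. ∎

### A.6 Proof of Theorem 1

By Lemma 1, the two rounds are $\eta\rho$-zCDP and $(1-\eta)\rho$-zCDP. Composition gives privacy.

For utility, first assume (5). We compare $\hat C$ with every grid point.

**Accuracy below the horizon.** If $h\ge2$, then $\Delta_{h-1,h}\ge(\sqrt\eta-\kappa)s(H-C_{h-1})$. By coordinatewise convexity of $\mathbf b$,

$$
\Delta_{jh}\ge(\sqrt\eta-\kappa)s(H-C_j)\quad\text{for all }j<h.
$$

So $\hat\Delta_{jh}$ has relative error at most $\kappa/(\sqrt\eta-\kappa)\le\eta/3$, and is within a factor $\sqrt q$ of $\Delta_{jh}$. It follows that for all $j\le h$, $\hat R_j$ and $\hat M_j$ are within a factor $q$ of $R_H(C_j)$ and $M_H(C_j)$.

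**Grid points with $j\le\hat k$.** The case $j=\hat k$ follows from $R\le M$. For $j<\hat k$, we claim that

$$
R_H(C_{\hat k-1})\le q^4M_H(C_j).
$$

For $j<\hat k-1$, this holds because the test in Step 4 failed at $\hat k-1$. For $j=\hat k-1$, it holds because $R_H\le M_H$.

Monotonicity of $\mathbf b$ gives $R_H(\hat C)\le q^2R_H(C_{\hat k-1})\le q^6M_H(C_j)$. Lemma 2 with $H'=\infty$ and $t=q^6$ then gives $R(\hat C)\le q^6M(C_j)$.

**Grid points with $\hat k<j\le h$.** Here the test succeeded at $\hat k$ for some $j'<\hat k$. Thus

$$
R_H(\hat C)\ge\hat R_{\hat k}/q\ge q\hat M_{j'}\ge M_H(C_{j'}).
$$

Lemma 3 gives $R(\hat C)\le M(C_j)$.

**Grid points with $j>h$.** Let $\xi=\sqrt\eta+\kappa$, so that $\xi^2\le2\eta<1$. By (5) and the choice of $h$, we have $\Delta_{k-1,k}\le\xi s(C_k-C_{k-1})$ for all $k>h$. Summing,

$$
\|\mathbf b(H)\|\le\|\mathbf b(C_j)\|+\xi s(C_j-H).
$$

Hence $\|\mathbf b(H)\|+sH\le\|\mathbf b(C_j)\|+sC_j$. By Cauchy–Schwarz, we also have

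$$
R(H)\le(1+\xi^2)\big(\|\mathbf b(C_j)\|^2+s^2(C_j-H)^2\big)+s^2H^2\le q^2R(C_j).
$$

So $M(H)\le q^2M(C_j)$. The previous two cases give $R(\hat C)\le q^6M(H)\le q^8M(C_j)$.

**Combining the cases.** Rounding $C\in[1,C_K]$ up to the grid increases $M$ by a factor of at most $q^2$, and $M$ is increasing beyond $C_K$. Therefore (5) implies $R(\hat C)\le q^{10}M^*$, where $M^*=\min_{C\ge1}M(C)\ge s^2$.

Even when (5) fails, $R(\hat C)\le n^2B^2+s^2q^2B^2\le s^2B^2(\rho n^2+2)$. By Proposition 2 and the definition of $\Lambda$, this event contributes at most $\eta s^2\le\eta M^*$ to $\mathbb ER(\hat C)$.

Conditionally on $\hat C$, the second round adds centered noise of total variance at most $d\sigma_2^2\hat C^2\le e^{3\eta}s^2\hat C^2$ to the clipped sum. Thus

$$
n^2\,\mathbb E\|\bar{\mathbf x}-\hat{\mathbf x}\|^2\le e^{3\eta}\,\mathbb ER(\hat C)\le e^{3\eta}(e^{10\eta}+\eta)M^*\le e^{14\eta}M^*.
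$$

This gives (2). Inequality (3) follows from Jensen's inequality and $\|\mathbf b(C)\|\le\sum_i(r_i-C)_+$. ∎

### A.7 Proof of Theorem 2

**The extremal parameters.** With $y_*$ from App. A.3, set

$$
c_*=(\gamma-y_*)(1+y_*),\quad\beta=\sqrt g\,y_*,\quad v=\frac\beta{1-c_*},\quad\mu=\frac\beta g,\quad a=\frac{v^2}{1+v^2}.
$$

Numerically, $c_*\approx0.643$, $v\approx0.896$, $\mu\approx2.012$ and $a\approx0.445$. Define

$$
f_0(c)=v^2(1-c)^2+c^2=a+(1+v^2)(c-a)^2,\qquad f_1(c)=\big(v(1-c)+\mu\big)^2+c^2 .
$$

Since $P(y_*)=0$, we have $c_*^2=\gamma(1-y_*^2)$, so (9) holds with equality. By (8), $c_*(1-c_*)=\beta^2+\sqrt g\,\beta$, that is, $c_*-v\beta=\sqrt g\,v$. Together with (10), these give

$$
f_1(c_*)=\gamma(\mu^2+1),\qquad f_0(c_*)=\gamma a.\tag{11}
$$

**The datasets.** In $\mathbf D_0$, each of $\lceil vs\rceil$ users holds three copies of item 1, and the other users hold nothing. To form $\mathbf D_1$, give one of the empty users $w=\lceil3\mu s\rceil+3$ copies of item 1. These datasets are adjacent, and for large $s$ they respect the bounds on $n$ and $B$. The thresholds $3a>1$ and $3$ show that

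$$
\mathrm{OPT}(\mathbf D_0)\le9s^2(a+o(1)),\qquad\mathrm{OPT}(\mathbf D_1)\le9s^2(\mu^2+1+o(1)).\tag{12}
$$

Let $c=\min(\hat C/3,1)$ and $z=\rho/(\rho-\rho_1)\ge1$. Write $\mathbb E_i$ for expectation on $\mathbf D_i$, and let $\ell_i=n^2\,\mathbb E_i\|\bar{\mathbf x}-\hat{\mathbf x}\|^2/(9s^2)$. The bias-variance decomposition gives

$$
\ell_0\ge\mathbb E_0\big[v^2(1-c)^2+zc^2\big],\qquad\ell_1\ge\mathbb E_1f_1(c).
$$

For the second inequality when $\hat C>3$, we use that $(w-C)_+^2+s^2C^2$ is increasing for $C\ge w/(1+s^2)$. This range contains $[3,\infty)$ when $s$ is large.

**Case 1: $\mathbb E_1c\le c_*$.** The function $f_1$ is convex, and it is decreasing on $[0,1]$ because $v\mu>1$. Jensen's inequality and (11) give $\ell_1\ge\gamma(\mu^2+1)$.

**Case 2: $\mathbb E_1c>c_*$.** Let $a_z=v^2/(v^2+z)$, so that $a_z\le a<c_*$. Completing the square,

$$
v^2(1-c)^2+zc^2=\frac a{1-a\rho_1/\rho}+(v^2+z)(c-a_z)^2 .
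$$

The two laws of $c$ have order-2 Rényi divergence at most $2\rho_1$. Cauchy–Schwarz, used as in the constrained risk inequality of [4], gives

$$
(c_*-a)^2\le\big(\mathbb E_1[c-a_z]\big)^2\le e^{2\rho_1}\,\mathbb E_0(c-a_z)^2 .
$$

By (11), $(1+v^2)(c_*-a)^2=ga$. Therefore

$$
\ell_0\ge a\Big(1+\frac{a\rho_1}\rho+ge^{-2\rho_1}\Big)\ge a\Big(\gamma+\rho_1\Big(\frac a\rho-2g\Big)\Big)\ge\gamma a,
$$

because $\rho\le1$ and $a>0.44>2g$.

In either case, (12) shows that one of the two datasets has ratio at least $\gamma-o(1)$. The $o(1)$ term does not depend on the mechanism. ∎
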